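# The Statistical Price of Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much test error is lost to non-convexity when every loss is $\epsilon$-weakly convex and the population risk satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, so that all of its stationary points are global minimisers. For strongly convex problems, $N$ samples with gradient noise $L$ give test error of order $L^2/(\mu N)$ in any dimension. We prove that weak convexity multiplies this rate by $\epsilon/\mu$, up to logarithmic factors. The lower bound holds for every learning algorithm, including those that know each sampled loss as a function and reuse the data without limit. If the losses are also $\beta$-smooth, the factor becomes $(\epsilon/\mu)\min\{1,\beta/(\mu N)\}$, which we show is sharp for $N$ up to about $\beta\sqrt{\epsilon}/\mu^{3/2}$. The proof builds a landscape without spurious stationary points on which each unit of progress permanently uses up part of the sample.

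## 1 Introduction

A loss is weakly convex when its negative curvature is bounded by some $\epsilon$, which may be far smaller than its smoothness $\beta$. Richards and Rabbat [1] showed that $\epsilon$ governs the stability of multi-pass gradient descent, and that it is of order $M^{-c}$ for a two layer network of width $M$ and scaling $c$. They deduced test error bounds close to those of convex learning. These bounds contain an approximation error $\epsilon\|\omega^\star\|^2$, which does not decrease with the sample size.

Removing this term calls for an assumption on the landscape, and the standard one is the Polyak–Łojasiewicz (PL) inequality. The test error then tends to zero. However, the guarantee for single-pass stochastic gradient descent scales as $1/\mu^2$ [2], against $1/\mu$ for strongly convex problems. One might blame the extra factor on discarding each sample after one use, since stability arguments for multi-pass methods give $1/\mu$ under related assumptions on the *empirical* risk [3, 4]. So, once the population landscape is benign, does non-convexity cost data, or only computation?

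We show that it costs data, and that the cost is set by the weak convexity parameter. Our contributions are as follows.

- **Lower Bound for All Algorithms.** No algorithm improves on the test error $\frac{L^2}{\mu N}\cdot\frac{\epsilon}{\mu}\min\{1,\frac{\beta}{\mu N}\}$ by more than logarithmic factors, in the range stated in Theorem 1. The hard risks satisfy the PL inequality exactly and everywhere.
- **Matching Upper Bound.** The rate is attained by repeatedly re-centring the penalised objective that [1] uses in its analysis (Theorem 2).
- **Consequences.** On this class, multiple passes gain at most logarithmic factors. We also relate the result to stationary points and to network width (Section 3).

Section 2 states the results and sketches the lower bound. Complete proofs are in the appendices.

### 1.1 Related Work

**Learning with Non-Convex Losses.** The stability analysis of gradient methods goes back to [5] and was carried over to weak convexity in [1]. The works [3, 4, 6] impose the PL inequality on the empirical risk. We impose it on the population risk. Uniform convergence of gradients [7] links the two, at the price of a dependence on the dimension or on the structure of the model. Our upper bound combines known tools: stability of penalised risk minimisation [8], minibatch proximal steps [9], and variance reduction [10, 11]. Minibatch proximal steps for smooth weakly convex losses are also studied in [12]. The new result is the lower bound.

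**Lower Bounds.** Lower bounds in non-convex optimisation usually count oracle calls. This is the case for stationary points [13, 14], for PL functions [15, 16], and for models that allow samples to be revisited [17]. Such bounds do not restrict a learner that can inspect its $N$ losses everywhere. Foster et al. [18] raised the sample complexity of non-convex problems in this model as an open question, and Arora et al. [19] note that only the convex lower bounds were available. We know of no published bound for unrestricted learners under the PL inequality that exceeds $L^2/(\mu N)$.

**Adaptive Data Analysis.** Two ideas in our proof come from fingerprinting arguments. The first is that an accurate answer must correlate with the samples behind it [20, 21]. The second is that samples identified in this way can be excluded from later rounds [22, 23]. In those attacks the adversary knows the distribution, and [24] removes this knowledge using public-key cryptography. Our loss is public and the learner is computationally unbounded, so we need a different mechanism for exclusion. Opening coordinates one stage at a time is in the spirit of the chains of [13].

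**Notation:** $\|\cdot\|$ is the Euclidean norm, $x_+$ is the coordinatewise positive part, $[d]=\{1,\dots,d\}$, and $[x]_0^1=\min\{x_+,1\}$. Constants in $O(\cdot)$ are absolute.

## 2 Setup and Test Error Bounds

### 2.1 Setting

Models $\omega$ lie in a Euclidean space of arbitrary finite dimension. The population risk is $r(\omega)=\mathbf E\,\ell(\omega,Z)$, with minimum $r^\star$. An *algorithm* is any measurable, possibly randomised, map from $N$ independent samples to a model $\widehat\omega$. It knows $\ell$ and all constants below. Its *test error* is $r(\widehat\omega)-r^\star$. Throughout, $0<\mu\le\epsilon\le\beta\le\infty$.

**Assumption 1 (Loss Regularity).** Each $\ell(\cdot,z)$ is differentiable with $\beta$-Lipschitz gradient, and $\ell(\cdot,z)+\frac\epsilon2\|\cdot\|^2$ is convex.

**Assumption 2 (Gradient Noise).** At least one of the following holds.

- (a) $\|\nabla\ell(\omega,z)-\nabla\ell(\omega,z')\|\le L$ for all $\omega,z,z'$.
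- (b) $\mathbf E\|\nabla\ell(\omega,Z)-\nabla r(\omega)\|^2\le L^2$ for all $\omega$, and $\nabla r$ is $\epsilon$-Lipschitz.

**Assumption 3 (PL Inequality).** $\|\nabla r(\omega)\|^2\ge2\mu\,(r(\omega)-r^\star)$ for all $\omega$.

Condition (a) covers a Lipschitz loss plus any penalty that does not depend on the data. Condition (b) is the usual setting for stochastic gradient descent.

### 2.2 Minimax Test Error

Define
$$
\kappa=\frac\epsilon\mu,\qquad \gamma_N=\min\Big\{1,\frac{\beta}{\mu N}\Big\},\qquad
\delta_N=\underbrace{\frac{L^2}{\mu N}}_{\textbf{Convex Rate}}+\underbrace{\frac{L^2}{\mu N}\,\kappa\gamma_N}_{\textbf{Price of Non-Convexity}} .
$$

**Theorem 1 (Lower Bound).** *There are absolute constants $C,N_0$ with the following property. Suppose $N\ge\max\{N_0,\kappa\}$ and $\kappa\gamma_N^2\ge\log^CN$. Then there are a loss and a family of distributions, all satisfying Assumptions 1, 2(b) and 3 and $r(0)-r^\star\le\delta_N$, such that for every algorithm some member of the family gives*
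$$
\mathbb P\Big(r(\widehat\omega)-r^\star\ge\frac{\delta_N}{\log^CN}\Big)\ge0.9 .
$$
*If $N\ge(\kappa\gamma_N)^2$, then Assumption 2(a) holds as well.*

**Theorem 2 (Upper Bound).** *Let Assumptions 1–3 hold, with $N\ge\kappa$ and $r(0)-r^\star\le\Delta$. There is an algorithm that uses $O(N\log(2+\Delta/\delta_N))$ samples and has expected test error at most $\delta_N$.*

Ignoring logarithms, the two theorems give the following picture.

| Sample size | Order of $\delta_N$ | Matching lower bound |
|---|---|---|
| $\kappa\le N\le\beta/\mu$ | $\epsilon L^2/(\mu^2N)$ | Theorem 1 |
| $\beta/\mu\le N\le\sqrt\kappa\,\beta/\mu$ | $\beta\epsilon L^2/(\mu^3N^2)$ | Theorem 1 |
| $\sqrt\kappa\,\beta/\mu<N<\kappa\beta/\mu$ | $\beta\epsilon L^2/(\mu^3N^2)$ | not proved here |
| $N\ge\kappa\beta/\mu$ | $L^2/(\mu N)$ | mean estimation |

When the smoothness of individual losses is unconstrained, the first row covers every $N\ge\kappa$. In particular, for a smooth PL risk with bounded gradient variance, the $1/\mu^2$ in the rate of stochastic gradient descent is information-theoretically necessary.

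**Remark 1 (Limitations).** The exponent $C$ is large and has not been optimised. The hard instances have dimension exponential in a power of $N$. Their gradients are Lipschitz, but they do not have the Lipschitz Hessian assumed in [1].

### 2.3 Proof Sketch of Theorem 1

**A game that uses up samples.** In each of $k$ rounds, a player must name coordinates on which a hidden vector is large. Each sample shows this vector with noise of size $\nu$. A successful answer is correlated with at least about $\nu^2$ samples. Each sample carries a *key* recording its own values on the previous answers, and it only shows later hidden vectors whose label is near its key. Fresh samples all have nearly the same key. A sample that has been used acquires a different key, and from then on it shows only irrelevant vectors. Succeeding in a constant fraction of rounds therefore takes about $k\nu^2$ samples.

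**A landscape that forces play.** A model consists of a randomised strategy, stored as a flow on the game tree, and a clock. The risk is essentially a fading sum of recent mistakes. If the gradient in the flow is small, the current round adds no new cost, and advancing the clock lowers the risk because old mistakes fade. Small gradients thus occur only where most recent rounds were won.

**An exact PL inequality.** We flatten the risk at that level. The flattening does not depend on the data, which enter through two smooth terms. Their expectations are extremely close to their ideal values, and a data point of probability $N^{-2}$ cancels the remaining error.

## 3 Stationary Points and Two Layer Neural Networks

### 3.1 Stationary Points

Richards and Rabbat [1, Remark 2] observe an exponent $1/4$ in one of their multi-pass bounds and in the single-pass rate of [25], and leave the connection open. On our class, this exponent is a statistical limit for stationarity. Take $\beta=\infty$, fix $\epsilon\Delta\le L^2$, let $N$ be large, and put $\mu=L\sqrt{2\epsilon/(\Delta N)}$. Then $\Delta/2\le\delta_N\le\Delta$. Theorem 1 and Assumption 3 show that every algorithm can be forced to have
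$$
\|\nabla r(\widehat\omega)\|\ge(\epsilon\Delta L^2/N)^{1/4}/\log^CN
$$
with probability $0.9$, even though every stationary point is a global minimiser.

### 3.2 Two Layer Neural Networks

Consider the network of [1] with bounded covariates and a fixed, bounded second layer. Applying [1, Theorem 3] to one data point gives $\epsilon=O(M^{-c})$. Suppose the population risk, with weight decay if desired, satisfies Assumption 3. Up to the logarithmic factor in the sample size, Theorem 2 then gives test error
$$
O\Big(\frac{L^2}{\mu N}\Big(1+\frac1{\mu M^c}\Big)\Big).
$$
The convex rate is reached once $M^c$ is of order $1/\mu$. Our hard instances are not networks. They show that, in the range of Theorem 1, improving on $\delta_N$ requires more structure than Assumptions 1–3 provide.

## 4 Conclusion

Weak convexity determines how much data a benign non-convex problem requires, whatever algorithm is used. It remains to settle the third row of the table, to find the smallest dimension in which the lower bound holds, and to decide whether standard architectures pay this price.

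## References

[1] D. Richards, M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.

[2] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[3] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

[4] Y. Lei, Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. ICLR, 2021.

[5] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.

[6] Z. Yuan, Y. Yan, R. Jin, T. Yang. Stagewise training accelerates convergence of testing error over SGD. NeurIPS, 2019.

[7] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.

[8] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

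[9] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. COLT, 2017.

[10] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[11] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[12] Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization. arXiv:2612.46078.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[15] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

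[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[17] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.

[18] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[19] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[21] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[22] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

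[23] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[24] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS, 2023.

[25] D. Davis, D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988.

## A Proof of the Upper Bound (Theorem 2)

Put $n_0=L^2/(\mu\delta_N)=N/(1+\kappa\gamma_N)\ge1/2$. For a centre $x$, the function $M_x=r+\epsilon\|\cdot-x\|^2$ is $\epsilon$-strongly convex. Let $\bar x$ be its minimiser and let $\Gamma(x)=r(x)-M_x(\bar x)$. Then $\Gamma(x)\ge\frac\epsilon2\|x-\bar x\|^2$ and $\nabla r(\bar x)=2\epsilon(x-\bar x)$. Assumption 3 at $\bar x$ gives
$$
r(x)-r^\star=\Gamma(x)+r(\bar x)-r^\star+\epsilon\|x-\bar x\|^2\le7\kappa\,\Gamma(x).\tag{1}
$$

**Case $N\le\beta/\mu$.** Draw $b=\lceil28n_0\rceil$ fresh samples, and let $x'$ minimise their empirical risk plus $\epsilon\|\cdot-x\|^2$. We claim that $\mathbf EM_x(x')-M_x(\bar x)\le2L^2/(\epsilon b)$.

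Under 2(a), replace a sample $Z$ by an independent copy $Z'$. The new minimiser $x''$ is within $L/(\epsilon b)$ of $x'$. The expected generalisation error equals $\frac12\mathbf E[f(x')-f(x'')]$, where $f=\ell(\cdot,Z')-\ell(\cdot,Z)$ is $L$-Lipschitz, and the claim follows. Under 2(b), it follows because $\mathbf E\|x'-\bar x\|^2\le L^2/(\epsilon^2b)$ and $M_x$ is $3\epsilon$-smooth.

By (1),
$$
\mathbf Er(x')-r^\star\le\Big(1-\frac1{7\kappa}\Big)(r(x)-r^\star)+\frac{2L^2}{\epsilon b}.
$$
Repeating this step $O(\kappa\log(2+\Delta/\delta_N))$ times gives error $\delta_N$, and $\kappa b=O(N)$.

**Case $N>\beta/\mu$.** An epoch has $K=\lceil168\kappa\rceil$ stages. At stage $i$ we hold a point $x_i$ and an estimate $v_i=\nabla r(x_i)+e_i$. Let $M_i=M_{x_i}+\langle e_i,\cdot\rangle$ have minimiser $\bar x_i$. Write $D_i(\omega)=M_i(\omega)-M_i(\bar x_i)$ and $\Gamma_i=D_i(x_i)$. The function $\tilde\ell=\ell+\epsilon\|\cdot-x_i\|^2$ is convex and $3\beta$-smooth, so
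$$
\mathbf E\|\nabla\tilde\ell(\omega,Z)-\nabla\tilde\ell(\bar x_i,Z)\|^2\le6\beta D_i(\omega).\tag{2}
$$
As in [10], $\nabla\tilde\ell(\omega,Z)-\nabla\tilde\ell(x_i,Z)+v_i$ is unbiased for $\nabla M_i(\omega)$, with second moment at most $12\beta(D_i(\omega)+\Gamma_i)$. Starting at $x_i$, take $\lceil150\beta/\epsilon\rceil$ steps of size $1/(30\beta)$ with this estimator and fresh samples. Let $x_{i+1}$ be a uniformly chosen iterate. Telescoping the squared distance to $\bar x_i$, which starts below $2\Gamma_i/\epsilon$, gives $\mathbf ED_i(x_{i+1})\le\mathbf E\Gamma_i/2$. Hence
$$
\mathbf Er(x_{i+1})\le\mathbf E\big[r(x_i)-\Gamma_i/2+\|e_i\|^2/(4\epsilon)\big].\tag{3}
$$

Let $b=\lceil112n_0\rceil$ and $J=\lceil\sqrt{b\epsilon/\beta}\rceil$. At the start, and every $J$ stages, set $v_i$ to the mean of $b$ fresh gradients. Otherwise obtain $v_{i+1}$ by adding to $v_i$ the mean of $\nabla\ell(x_{i+1},Z)-\nabla\ell(x_i,Z)$ over $\lceil18J\beta/\epsilon\rceil$ fresh samples. By (2), one such difference has expected variance at most $18\beta\,\mathbf E\Gamma_i$. Therefore
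$$
\sum_i\mathbf E\|e_i\|^2\le KL^2/b+\epsilon\sum_i\mathbf E\Gamma_i .
$$
Summing (3) now gives $\sum_i\mathbf E\Gamma_i\le4(r(x_0)-r^\star)+KL^2/(\epsilon b)$. Strong convexity gives $\Gamma(x_i)\le2\Gamma_i+\|e_i\|^2/\epsilon$. By (1), a uniformly chosen $x_i$ has expected test error at most
$$
\frac{84\kappa}K(r(x_0)-r^\star)+\frac{28L^2}{\mu b}\le\frac{r(x_0)-r^\star}2+\frac{\delta_N}4 .
$$
Since $\beta/(2\epsilon)\le n_0\le\min\{N,\,N^2\mu/(\kappa\beta)\}$, an epoch uses $O(n_0+\kappa\sqrt{n_0\beta/\epsilon})=O(N)$ samples. Running $O(\log(2+\Delta/\delta_N))$ epochs completes the proof. ∎

## B Proof of the Lower Bound (Theorem 1)

### B.1 Normalisation

**Proposition 1.** *There is an absolute $C_1$ such that the following holds for large $N$, with $\Lambda=\log^{C_1}N$. Let $0<\gamma\le1$, $\nu\ge1/\gamma$ and $k_0:=N/\nu^2\ge1/\gamma$. There are a loss and a family of distributions such that:*

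1. *Each loss is $\Lambda/\gamma$-weakly convex and $\Lambda\gamma\nu^2$-smooth, and $r$ is $\Lambda/\gamma$-smooth.*
2. *The gradient variance is at most $\Lambda\nu^2$. If $k_0^2\le N$, then also $\|\nabla\ell(\omega,z)-\nabla\ell(\omega,z')\|^2\le\Lambda\nu^2$.*
3. *$r^\star=0$, $r(0)\le\Lambda k_0$, and $\|\nabla r\|^2\ge2r/(\Lambda k_0)$ everywhere.*
4. *For every algorithm, some member of the family gives $r(\widehat\omega)\ge k_0/\Lambda$ with probability at least $0.9$.*

To deduce Theorem 1, take $\gamma=\gamma_N/\Lambda^2$ and $k_0=\kappa\gamma_N/\Lambda^4$. Then $k_0\gamma=\kappa\gamma_N^2/\Lambda^6\ge1$ for $C\ge6C_1$, and $\gamma^2\nu^2=\min\{N,\beta/\mu\}/\kappa\ge1$. Replace the loss by $a\,\ell(b\omega,z)$, where $ab^2=\mu\Lambda k_0$ and $ab=L/(\sqrt\Lambda\nu)$, so that $a=L^2/(\Lambda^2\mu N)$. Items 1–3 become the required assumptions. Item 4 gives test error $ak_0/\Lambda\ge\delta_N/(2\Lambda^7)$.

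We now prove Proposition 1. Set
$$
\lambda=\log N,\quad\eta=\lambda^{-14},\quad\zeta=\eta^{12},\quad\tau=\eta^{14},\quad B=\tau^{-2},\quad k=\lceil k_0/\eta^2\rceil .
$$
Thus $1\le1/\gamma\le\eta^2k$, $\nu\le\sqrt N$ and $k\le N^{1.1}$. Let $n=2^m$ be the least power of two above $N^{C_2}$, and let $d=n^4$. Here $C_2$ is a large absolute constant, so $m$ and $\log d$ are $O(\lambda)$. We write $\mathrm{poly}$ for a power of $N$ whose exponent does not depend on $C_2$. All statements are for large $N$.

### B.2 A Game that Uses Up Samples

**The tree.** For $j\in[k]$ let $W_j=4(k-j+1)$. Put $W=W_1$ and $\iota=1/(N^2(W+1))$. Let $\mathcal Q$ be the set of integers of absolute value at most $\lambda^4/\iota+1$. The *labels* of round $j$ are the vectors $b\in\{0,\dots,W\}^{[j-1]\times\mathcal Q}$.

The root is the only *position* of round 1. A position $v$ of round $j$ has children $(v,b,i)$, where $b$ is a label and $i\in[d]$. For $0\le l<m$, a node $(v,b,c)$ with $c\in[d]^{2^l}$ has children $(v,b,cc')$ with $c'\in[d]^{2^l}$. The nodes with $c\in[d]^n$ *end* round $j$, and they are the positions of round $j+1$. The tree has depth $T=k(m+1)$ and at most $e^{3kn\log d}\le e^{n^2}$ nodes.

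**Keys and scores.** A *table* $\xi$ assigns a real number to each $(v,b,i)$. We call $\xi(v,b,\cdot)$ a *row*. For $u=(v,b,c)$ ending round $j$, let $\{c\}$ be the set of distinct entries of $c$, and put
$$
\bar\xi(u)=\frac1n\sum_{i\in\{c\}}\xi(v,b,i).
$$
The *key* of the root is the empty vector. The key $a(u;\xi)$ is $a(v;\xi)$ followed by the coordinates
$$
\Big(W_j-\max\big\{\|a(v;\xi)-b\|_\infty,\ |\bar\xi(u)/\iota-q|\big\}\Big)_+,\qquad q\in\mathcal Q.\tag{4}
$$
The *score* of $u$ is
$$
g(u;\xi)=\big[2-\|a(v;\xi)-b\|_\infty\big]_0^1\,\big[\bar\xi(u)\big]_0^1 .
$$
A row $(v,b)$ of round $j$ is *visible* if $\|a(v;\xi)-b\|_\infty<W_j$. For an invisible row, both (4) and the score vanish. By induction, the visible rows determine all keys and scores.

**The data.** The hidden table $\theta$ has independent entries with density proportional to $e^{-V}$, where $V(x)=\lambda^4(\cosh(x/\lambda^2)-1)$. We use
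$$
V(x)\ge x^2/2,\qquad|V'(x)-x|\le V(x)/\lambda^2,\qquad V''\le1+V,\qquad\mathbf Ee^{V/2}\le2.\tag{5}
$$
The last bound follows from $V(x)/2\ge V(x/2)$. An *ordinary sample* is the collection of visible rows of $\xi\sim\mathcal N(\theta,\nu^2I)$.

**Lemma 1 (Typical Tables).** *There are an absolute $g_0>0$ and a number $\rho$, bounded above and below by positive absolute constants, such that the following holds with probability at least $1/2$. Every row $\theta'$ of $\theta$ has entries bounded in magnitude by $\lambda^4$, at least a third of them non-negative, and $\theta''=\theta'/(\rho\sqrt d)$ satisfies*
$$
\|\theta''\|\le2,\qquad1-\eta^2\le\|\theta''_+\|\le1,\qquad\sum_i(\theta''_i)_+^2\min\{\theta'_i,1\}\ge4g_0 .
$$

*Proof.* By (5), an entry exceeds $\lambda^4$ in magnitude with probability at most $e^{-n^3}$. Let $X$ be an entry, set to zero in that event. Its law is symmetric, and $\mathbf EX_+^2$ and $\mathbf EX_+^2\min\{X,1\}$ lie between positive absolute constants. By Hoeffding's inequality, the row averages of $\mathbf 1\{X\ge0\}$, $X^2$, $X_+^2$ and $X_+^2\min\{X,1\}$ are within $n^{-1/2}$ of their means, except with probability $8e^{-2n^3/\lambda^{16}}$. Take $\rho^2=\mathbf EX_+^2+n^{-1/2}$ and apply a union bound. ∎

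Call such a table *typical*. For a key $a$ and a label $b$, let
$$
\psi_b(a)=\prod_l\cos\big(\tfrac\pi2(a_l-b_l)\big)\mathbf 1\{|a_l-b_l|\le1\}.
$$
The vector $\psi(a)$ has unit norm and is poly-Lipschitz in $a$. For a position $v$, let $U_v(\xi)$ be the vector on its children with entries $\psi_b(a(v;\xi))\,\xi(v,b,i)/(\rho\sqrt d)$, projected onto the ball of radius $2+\nu/\rho$. It depends only on visible rows. For typical $\theta$ write $U_v=U_v(\theta)$, so $\|U_v\|\le2$, and let $e_v$ be the unit vector along $(U_v)_+$.

**Lemma 2 (Fresh Samples are Accurate).** *Fix a typical $\theta$. For every node $u$ ending a round, every position $v$ and every unit vector $w$,*
$$
\mathbf E\big(g(u;\xi)-g(u;\theta)\big)^2\le\mathrm{poly}/n,\qquad\mathbf E\langle U_v(\xi)-U_v,w\rangle^2\le\mathrm{poly}/n .
$$

*Proof.* Formula (4) is 1-Lipschitz in the maximum it contains. By induction, $\|a(v;\xi)-a(v;\theta)\|_\infty$ is at most the largest value of $|\bar\xi(u')-\bar\theta(u')|/\iota$ along the path to $v$. Each difference $\bar\xi(u')-\bar\theta(u')$ is centred with variance at most $\nu^2/n$. So the key error has second moment at most $\mathrm{poly}/n$, which gives the first bound.

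Now condition on the rows of earlier rounds. Before projection, $U_v(\xi)$ is Gaussian. Its mean has norm at most 2 and is within $2\|\psi(a(v;\xi))-\psi(a(v;\theta))\|$ of $U_v$. Its centred part $X$ has covariance at most $\nu^2I/(\rho^2d)$, and $\mathbf E\|X\|^2=\nu^2/\rho^2$. The projection moves it by at most $(\|X\|-\mathbf E\|X\|)_+$. By the Gaussian Poincaré inequality, this has second moment at most $\nu^2/(\rho^2d)$. ∎

**Lemma 3 (Few Rounds Can be Won).** *Let any randomised rule map $N$ ordinary samples to a path from the root to a leaf, whose rounds end at $u_1,\dots,u_k$. Averaging over $\theta$ as well,*
$$
\mathbf E\Big[\mathbf 1\{\theta\text{ typical}\}\sum_jg(u_j;\theta)\Big]=O(k/\lambda).
$$

*Proof.* Write $u_j=(v_j,b_j,c_j)$, and let $\xi_1,\dots,\xi_N$ be the tables behind the samples. Let $I_j$ be the set of samples for which row $(v_j,b_j)$ is visible. With $\theta_i=\theta(v_j,b_j,i)$, put
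$$
X_{lj}=\bar\xi_l(u_j)-\bar\theta(u_j),\qquad\mathcal V_j=\frac1n\sum_{i\in\{c_j\}}V(\theta_i).
$$
For a fixed leaf, (5) gives $\mathbf E\exp(\frac n2\sum_j\mathcal V_j)\le2^{kn}$. Taking the maximum over leaves shows that $\mathbf E\sum_j\mathcal V_j=O(k\lambda)$.

*Success forces correlation.* Whether a row is visible is determined by visible rows of earlier rounds. The likelihood of the data is therefore the product of the Gaussian densities of the visible entries. Hence, given the data and the chosen path, the entries $\theta_i$ are independent, with densities proportional to
$$
\exp\Big(-V(\theta_i)-\sum_{l\in I_j}\frac{(\xi_l(v_j,b_j,i)-\theta_i)^2}{2\nu^2}\Big).
$$
By integration by parts, the derivative of this log-density has conditional mean zero. Its conditional variance is the conditional mean of $V''(\theta_i)+|I_j|/\nu^2$. Summing these derivatives over $i\in\{c_j\}$ and dividing by $n$ gives
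$$
Y_j=\nu^{-2}\sum_{l\in I_j}X_{lj}-\frac1n\sum_{i\in\{c_j\}}V'(\theta_i),\qquad\mathbf EY_j^2\le\frac{N+1+\mathbf E\mathcal V_j}n\le N^{-2}.
$$

Call round $j$ *valid* if $\theta$ is typical and $\|a(v_j;\theta)-b_j\|_\infty<2$. For a valid round let $A_j=\{l\in I_j:X_{lj}\ge(W+1)\iota\}$, and otherwise let $A_j=\emptyset$. For typical $\theta$, invalid rounds score zero. So (5) gives
$$
\mathbf 1\{\theta\text{ typical}\}\,g(u_j;\theta)\le\frac{\mathcal V_j}{\lambda^2}+|Y_j|+\frac1N+\nu^{-2}\sum_{l\in A_j}X_{lj}.\tag{6}
$$

*Correlated samples are lost.* Suppose $l\in A_j$, and let $q\in\mathcal Q$ be an integer nearest to $\bar\theta(u_j)/\iota$. By (4), coordinate $(j,q)$ of the key exceeds $W_j-2$ for $\theta$ and equals zero for $\xi_l$. In any later valid round $j'$, this coordinate of $b_{j'}$ exceeds $W_j-4\ge W_{j'}$. Thus $l\notin I_{j'}$, and the sets $A_j$ are disjoint.

For a fixed leaf and fixed disjoint sets, $\sum_j\sum_{l\in A_j}X_{lj}$ is a centred Gaussian with variance at most $N\nu^2/n$. There are at most $e^{3kn\log d}(k+1)^N\le e^{4kn\log d}$ such choices, so the expected maximum is at most $\nu\sqrt{8Nk\log d}$. Dividing by $\nu^2$ gives $\sqrt{8k_0k\log d}=O(k\eta\sqrt\lambda)$. Summing (6) proves the lemma. ∎

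### B.3 An Energy on Flows

Fix a typical $\theta$. For a vector $y$ indexed by the non-root nodes, let $y_t$ be its block at depth $t$ and $y_{\mathrm{ch}(v)}$ its restriction to the children of $v$. By convention $y_{\rm root}=1$. The set of *flows*
$$
K_1=\{y\ge0:\ \|y_{\mathrm{ch}(v)}\|\le y_v\text{ for every internal node }v\}
$$
is compact and convex, and its blocks have norm at most one. The score of a flow in round $j$ is $G_j(y)=\sum_ug(u;\theta)y_u^2$, summed over the nodes ending that round.

**Mismatch.** Let $t_j$ be the first depth of round $j$. Summing over the positions of that round, define
$$
D_{t_j}(y)=1-\sum_vy_v\langle U_v,y_{\mathrm{ch}(v)}\rangle .
$$
At any other depth $t$, split the blocks into groups $y_t^{vb}$ according to the current row $(v,b)$, and define
$$
D_t(y)=1-\sum_{v,b}\Phi(y^{vb}_{t-1},y^{vb}_t),\qquad\Phi(x,x')=\frac{\sqrt2\,\langle x',x\otimes x\rangle}{\sqrt{\|x\|^2+\|x'\|^2}} .
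$$
The function $\Phi$ is 2-homogeneous, with Hessian $O(1)$ on the unit sphere. With $\Phi(0,0)=0$, it therefore has an $O(1)$-Lipschitz gradient.

Let $\mathrm{Sq}$ act on each group by $x\mapsto x\otimes x/\|x\|$. On $K_1$ we have
$$
\|y_t-\mathrm{Sq}\,y_{t-1}\|^2\le2D_t\quad(t\ne t_j),\qquad\|y_{t_j}-(y_ve_v)_v\|^2\le2D_{t_j}.\tag{7}
$$
The second bound follows from $\langle U_v,y_{\mathrm{ch}(v)}\rangle\le\langle e_v,y_{\mathrm{ch}(v)}\rangle$. For the first, scale a group so that $\|x\|=1$. Let $\alpha=\|x'\|\le1$, and let $c$ be the cosine between $x'$ and $x\otimes x$. Then $\Phi=c\alpha'$ with $\alpha\le\alpha'\le(1+\alpha)/2$. So $\|x'-x\otimes x\|^2=(1-\alpha)^2+2\alpha(1-c)\le2(1-\Phi)$, and we sum over groups. In particular, every $D_t$ is non-negative on $K_1$.

**Lemma 4 (Small Mismatch Wins a Round).** *If $y\in K_1$ and $\sum_{t\in\text{round }j}D_t(y)\le2\eta$, then $G_j(y)\ge3g_0$.*

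*Proof.* For a block $z$ of round $j$, define
$$
\mathfrak m(z)(v,b,i)=\Big(\sum_cz(v,b,c)^2\,\mathrm{freq}_i(c)\Big)^{1/2},\qquad\mathfrak d(z)=\sum_{v,b,c}z(v,b,c)^2\Big(1-\frac{|\{c\}|}{\mathrm{length}(c)}\Big),
$$
where $\mathrm{freq}_i(c)$ is the fraction of entries of $c$ equal to $i$. The map $\mathfrak m$ is 1-Lipschitz and is unchanged by $\mathrm{Sq}$. By (7), every block of the round satisfies
$$
\|\mathfrak m(y_t)-(y_ve_v)_v\|\le2(m+1)\sqrt\eta .
$$
Concatenating $c$ and $c'$ creates new repetitions only at entries of $c'$ that lie in $\{c\}$. Since the entries of $e_v$ are $O(\lambda^4\psi_b/\sqrt d)$,
$$
\mathfrak d(\mathrm{Sq}\,y_t)-\mathfrak d(y_t)\le\sum_{v,b}\max_{|I|\le n}\sum_{i\in I}\mathfrak m(y_t)(v,b,i)^2\le\Big(2(m+1)\sqrt\eta+O(\lambda^4\sqrt{n/d})\Big)^2\le\sqrt\eta .
$$
Moreover, $\mathfrak d$ is 2-Lipschitz on the unit ball and vanishes at depth $t_j$. Hence the last block $z$ of the round has $\mathfrak d(z)\le5m\sqrt\eta$.

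Let $f(v,b,i)=[2-\|a(v;\theta)-b\|_\infty]_0^1\min\{\theta(v,b,i),1\}$, which lies in $[-\lambda^4,1]$. Then $g(u;\theta)\ge\frac1n\sum_{i\in\{c\}}f(v,b,i)$. The first factor of $f$ equals one on the support of $e_v$. By Lemma 1,
$$
G_j(y)\ge\sum\mathfrak m(z)^2f-\mathfrak d(z)\ge4g_0\|y_{t_j-1}\|^2-O(\lambda^4m\sqrt\eta).
$$
Finally, $\|y_{t_j-1}\|\ge1-D_{t_j}\ge1-2\eta$ and $\lambda^4m\sqrt\eta=O(\lambda^{-2})$. ∎

**The clock.** Fix a smooth non-decreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'=O(\sqrt\chi)$. Put $s_j=j(m+2)$ and $S=s_k$. For $0\le l\le m$ and $s\in[0,2S]$, define
$$
\chi_{t_j+l}(s)=\chi(s-s_{j-1}-l),\qquad\varsigma_j(s)=\chi(s-s_j+1),\qquad\alpha_t(s)=\chi_t(s)\big(1-\chi(2s/S-3)\big).
$$
The depths of a round open one at a time, and then $\varsigma_j$ closes the round. Everything is switched off during $[3S/2,2S]$. With $u^-$ the parent of $u$ and $\deg$ the number of children, the energy is
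$$
E(y,s)=\underbrace{\zeta\Big(1+\sum_u\Big(2y_u^2-\frac{y_uy_{u^-}}{\sqrt{\deg u^-}}\Big)\Big)}_{\textbf{Background}}+\underbrace{3\sum_t\alpha_t(1-\|y_t\|^2)}_{\textbf{Lost Mass}}+\underbrace{\sum_j\sum_{t\in\text{round }j}(\chi_t-\varsigma_j)D_t(y)}_{\textbf{Mismatch}} .
$$
It extends smoothly in $s$ with period $2S$. Let $E^\circ$ be $E$ with each $D_{t_j}$ replaced by 1. Then $E^\circ$ does not depend on $\theta$. On $K_1\times\mathbb R$ it satisfies $0\le E^\circ=O(T)$ and $|\partial_sE^\circ|=O(m)$, and its gradient is $O(m)$-Lipschitz.

**Lemma 5 (Stationary Flows do not Block the Clock).** *Let $y\in K_1$ and $s\in[0,2S]$. Let $f\ge0$ be a vector that vanishes on all rounds with $\varsigma_j(s)=0$. Suppose that $h=f-\nabla_yE(y,s)$ satisfies*
$$
\langle h,y'-y\rangle\le\tau\|y'-y\|\quad\text{for all }y'\in K_1.\tag{8}
$$
*Then $E^\circ(y,s)=O(\eta^4T+m)$, and*
$$
\partial_sE(y,s)\le O(\eta^2)-\sum_j\varsigma_j'(s)\sum_{t\in\text{round }j}D_t(y).
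$$

*Proof.* *Little mass is lost.* Call depth $t$ *open* if $\alpha_t\ge\eta^4$. The open depths form an initial segment. On $K_1$ we have the coordinatewise bounds
$$
\nabla_x\Phi\ge-x,\qquad\nabla_{x'}\Phi\ge-x',\qquad\langle U_v,y_{\mathrm{ch}(v)}\rangle\ge-2y_v .
$$
Also, the weights of $D_t$ and $D_{t+1}$ are at most $\alpha_t$. So a child $u$ of $v$ at an open depth $t$ has
$$
h_u\ge(3\alpha_t-4\zeta)y_u+\zeta y_v/\sqrt{\deg v}\ge\zeta\big(y_u+y_v/\sqrt{\deg v}\big),
$$
unless $v$ is a position and $U_v(u)<0$. By Lemma 1, the bound holds for at least a third of the children of $v$.

Add to these children the constant non-negative vector $w_v$ that makes the constraint at $v$ tight. Writing $l_v=y_v^2-\|y_{\mathrm{ch}(v)}\|^2$, this means $2\langle y_{\mathrm{ch}(v)},w_v\rangle+\|w_v\|^2=l_v$. Hence $\|w_v\|^2\le l_v\le y_v^2$ and $\langle h,w_v\rangle\ge\zeta l_v/2$. Making all these additions at once keeps us in $K_1$, because parents only increase. By (8), $\sum_vl_v\le(2\tau/\zeta)^2$. Therefore
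$$
1-\|y_t\|^2\le4\eta^4\quad\text{at every open depth }t.\tag{9}
$$
At most $m+1$ mismatch terms have non-zero weight, so the bound on $E^\circ$ follows.

*The newest block is near its target.* The final switching-off contributes a non-positive amount to $\partial_sE$. At most one $\chi_t'$ is non-zero, and it contributes $\chi_t'\,(3(1-\|y_t\|^2)+D_t)$. If $\chi_t<\eta^4$, this is $O(\eta^2)$. Otherwise, by (9), it suffices to prove $D_t=O(\eta^2)$.

Only the background acts on depths beyond $t$. Let $v$ be a node at depth $t-1$ with $y_v>0$, and put $z=y_{\mathrm{ch}(v)}$. Apart from the background, $h$ restricted to the children of $v$ equals $\chi_t(y_vX+a z)$, with $0\le a\le6$. If $v$ is a position, then $X=U_v$. Otherwise $X$ is the normalised group of $y_{t-1}$ containing $v$, times a factor in $[1,\sqrt2]$.

Let $e$ be the unit vector along $X_+$. Put $c_v=\langle z,e\rangle/y_v\in[0,1]$, $\vartheta=\eta^4$ and
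$$
z'=(1-\vartheta c_v-\vartheta^2)z+\vartheta y_ve .
$$
Then $z'\ge0$ and $\|z'\|^2\le((1-\vartheta^2)^2+\vartheta^2)y_v^2\le y_v^2$. Both $z$ and $X-X_+$ have non-negative inner product with $y_ve-c_vz$. Since $\|X_+\|\ge1/2$,
$$
\langle y_vX+az,\,z'-z\rangle\ge\tfrac12\vartheta y_v^2(1-c_v^2)-O(\vartheta^2y_v^2).
$$

Form $y'$ by making this replacement at every such $v$ and setting the part $Y$ of $y$ beyond depth $t$ to zero. The background contributes at least $\zeta(2\|Y\|^2-\|Y\|)-O(\zeta)$ to the left side of (8). The right side is at most $\zeta(2+\|Y\|)$. Hence
$$
\sum_vy_v^2(1-c_v^2)=O\big(\vartheta+\zeta/(\chi_t\vartheta)\big)=O(\eta^4).
$$
So $y_t$ is within $O(\eta^2)$ of the block $(y_ve)_v$. At that block, $D_t=O(\eta^2)$ by (9) and Lemma 1. Since $D_t$ is $O(1)$-Lipschitz on blocks of norm at most one, the proof is complete. ∎

### B.4 The Loss and its PL Inequality

Take two copies of the tree with the same table. Give the first the clock $s$ and the second the clock $s+S$, both modulo $2S$. A round then ends every $m+2$ time units. From now on, $j$ and $t$ range over both copies, $K=K_1\times K_1$, and $E$ and $E^\circ$ denote sums over the copies. Define
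$$
\widehat E(x,s)=\min_{y\in K}\Big\{E^\circ(y,s)+\frac B2\|x-y\|^2\Big\}.
$$
The inner problem is $B/2$-strongly convex. Its minimiser $y$ is therefore unique and $O(1)$-Lipschitz in $(x,s)$. The gradient $\nabla\widehat E=(B(x-y),\,\partial_sE^\circ(y,s))$ is $O(B)$-Lipschitz.

We use two smooth maps:
$$
H(z)=\sqrt{1+\|z\|^2}-1,\qquad\sigma(z)=z\,(1-\chi(\|z\|-3)).
$$
The map $\sigma$ is the identity for $\|z\|\le3$ and vanishes for $\|z\|\ge4$. It is applied to vectors block by block. In any dimension, the first three derivatives of $H$ and $\sigma$ are $O(1)$.

A model is $\omega=(x,s,q,p)$. The vector $x$ is indexed like a flow, and $s$ and $p$ are scalars. The vector $q$ has a block for each round, indexed by its positions, and one extra coordinate that forms its own block. We need three further definitions.

- $U_\xi^\top x$ has coordinates $\langle U_v(\xi),x_{\mathrm{ch}(v)}\rangle$ and extra coordinate zero. Thus $\|U_\xi\|=O(\nu)$ and $\|U_\theta\|\le2$.
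- $J(x,s)$ has blocks $\frac18(\chi_{t_j}-\varsigma_j)\sigma(x_{t_j-1})$. At most one is non-zero, and its norm is at most $1/2$. The extra coordinate is the positive number that makes $\|J\|=1$. On $K$ we have $E=E^\circ-8\langle U_\theta^\top y,J(y,s)\rangle$.
- The fading sum of mistakes is
$$
P_\xi(x,s)=\eta\sum_j\varsigma_j(s)\,w\Big(\frac{s-s_j+1}S\Big)\Big(1-\chi\Big(\frac{G_j^\xi(x)}{g_0}-1\Big)\Big),
$$
where $G^\xi_j(x)=\sum_ug(u;\xi)\sigma(x)_u^2$, each round uses its own clock, and $w(a)=e^{-a}(1-\chi(4a-1))$. Note that $w'\le-w$, that $w\ge1/2$ on $[0,1/4]$, and that $w=0$ on $[1/2,\infty)$. So $P_\xi$ is smooth and periodic in $s$, with values in $[0,2\eta k]$.

Finally, set
$$
F(\omega)=\widehat E(x,s)-\frac8\gamma\langle\sigma(q),J(x,s)\rangle+k\,\sigma(p/k)-\frac{\eta k}{100},\qquad\phi(F)=c_0kH(F_+/k),
$$
$$
\ell_\xi(\omega)=\underbrace{\phi(F)+\frac{(\|q\|-k)_+^2+(|p|-3k)_+^2}k}_{\textbf{Independent of the Data}}+\underbrace{\frac1\gamma H\big(q-\gamma U_\xi^\top x\big)+kH\Big(\frac{p-P_\xi(x,s)}k\Big)}_{\textbf{Data Terms}} .
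$$
The absolute constant $c_0\in(0,1]$ is chosen so that $\|\nabla_q\phi(F)\|\le1/(4\gamma)$ and $|\partial_p\phi(F)|\le1/4$. The function $\ell_\xi$ is non-negative and depends only on the visible rows of $\xi$.

**Lemma 6 (Exact PL Inequality).** *If $\theta$ is typical, then $\|\nabla\ell_\theta\|^2\ge\tau^7\ell_\theta/k$ everywhere.*

*Proof.* Fix $\omega$. Write $\Gamma=\|\nabla\ell_\theta(\omega)\|$, $\phi'=\phi'(F)$ and $z=q-\gamma U_\theta^\top x$. Let $y$ be the minimiser defining $\widehat E(x,s)$.

*Step 1: large gradients.* We first show that $B\|x-y\|^2=O(k+\Gamma^2)$. This is clear if $\widehat E\le10k$. Otherwise $F\ge k$ and $\phi'\ge c_0/2$. Besides $\phi'B(x-y)$, the gradient in $x$ has three parts:

- the vector $-U_\theta\nabla H(z)$, of norm at most 2;
- a part from $J$, of norm $O(1/\gamma)$ on a single block;
- a part from $P_\theta$, of norm $O(\eta)$ on each of $2k$ blocks.

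The last two vanish on blocks with $\|x_t\|\ge4$. Pairing the gradient with $x-y$ gives $\phi'B\|x-y\|^2\le(\Gamma+2)\|x-y\|+O(k)$, which proves the claim. Consequently $\phi(F)=O(T+\Gamma^2)$ and $X:=\|\gamma U_\theta^\top x\|=O(\sqrt T+\Gamma)$.

The derivative in $p$ gives $|p|=O(k(1+\Gamma))$. So the two terms in $p$ outside $\phi$ are $O(k(1+\Gamma^2))$.

Let $\mathcal C$ be the sum of the two terms in $q$ outside $\phi$. It is convex in $q$. Comparing with the point $\gamma U_\theta^\top x$ gives $\mathcal C\le X^2/k+(\Gamma+\frac1{4\gamma})\|z\|$. From its definition, $\|z\|\le1+\gamma\mathcal C$ and $\|z\|\le X+k+\sqrt{k\mathcal C}$. These three bounds give $\mathcal C=O(T+k\Gamma^2)$.

Altogether $\ell_\theta=O(T+k\Gamma^2)$. This proves the lemma when $\Gamma\ge\tau^3$.

*Step 2: small gradients.* Assume $\Gamma<\tau^3$. Then $X\le k/10$, so the gradient of $(\|q\|-k)_+^2$ has non-negative inner product with $z$. Pairing the gradient in $q$ with $z$ shows that $\|\nabla H(z)\|\le1/2$, and hence $\|z\|\le0.6$. In the same way, $|p-P_\theta|\le0.6k$. Both squared penalties therefore vanish near $\omega$, and $k\sigma(p/k)=p$.

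Suppose that $\phi'\le\Gamma/\tau^2$. Then $\phi'\le\tau$, so $F_+/k=O(\phi')$. The gradients in $q$ and $p$ show that $\|z\|$ and $|p-P_\theta|/k$ are $O(\phi'+\Gamma)$. Since $1/\gamma\le k$, we obtain $\ell_\theta=O(k\Gamma^2/\tau^4)$, as required.

*Step 3: the case $\Gamma<\tau^2\phi'$ is impossible.* Assume that it holds. The gradient in $q$ gives $\|\nabla H(z)\|=O(\phi')$. Neither $J$ nor $P_\theta$ depends on the blocks $x_{t_j}$, so the gradient in those blocks gives $\|x_{t_j}-y_{t_j}\|=O(1/B)$. Every block of $q$ thus has norm below 3, and $\sigma$ is the identity near $q$.

The gradient in $q$ now reads $\nabla H(z)=8\phi'J+O(\gamma\tau^2\phi')$. So $z$ is a multiple of $J$, up to an error $O(\gamma\tau^2)$. Because $\|J\|=1$, all first derivatives of $J$ are orthogonal to $J$, and this multiple does not contribute to the gradient of $F$ in $(x,s)$. The derivative in $p$ gives $H'((p-P_\theta)/k)=-c\,\phi'$ with $|c-1|\le\tau^2$. In particular, $p<P_\theta$. Dividing the gradient in $(x,s)$ by $\phi'$, we find
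$$
\big\|\nabla\big(\widehat E-8\langle U_\theta^\top x,J\rangle\big)+c\,\nabla P_\theta\big\|=O(\tau^2).\tag{10}
$$

It follows that $\|x_t-y_t\|=O(1/B)$ for every block, so $\sigma$ is the identity near $x$. Then $-c\,\partial P_\theta/\partial x_u=c_ux_u$, where $0\le c_u=O(\eta)$ and $c_u=0$ on rounds with $\varsigma_j=0$. By (10), $B(x_u-y_u)=c_ux_u+o_u$ for a vector $o$ of norm $O(1)$. Solving for $x_u$ shows that $(c_ux_u)_u$ is within Euclidean distance $O(1/B)$ of the non-negative vector $f_u=c_uy_u/(1-c_u/B)$.

The term $\langle U_\theta^\top x,J\rangle$ involves at most two blocks, so its gradients at $x$ and at $y$ differ by $O(1/B)$. The optimality of $y$ states that
$$
\langle\nabla_yE^\circ(y,s)-B(x-y),\,y'-y\rangle\ge0\quad\text{for all }y'\in K.
$$
Together with (10), this gives (8) for each copy, so Lemma 5 applies.

Consider the derivative in $s$. If $G^\theta_j(x)<2g_0$, then $G_j(y)<3g_0$. By Lemma 4, the total mismatch of round $j$ then exceeds $2\eta$. Using also $w\le1$ and $w'\le-w$,
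$$
c\,\partial_sP_\theta\le\sum_j\varsigma_j'\sum_{t\in\text{round }j}D_t(y)-\frac{P_\theta}{2S}.
$$
Adding the bound of Lemma 5 and using (10) gives $P_\theta=O(\eta^2S)$. Lemma 5 also gives $\widehat E=O(\eta^4T+m+T/B)$. Since $p<P_\theta$ and $1\le1/\gamma\le\eta^2k$, we conclude that
$$
F\le O(\eta^2mk)-\eta k/100<0 .
$$
Then $\phi'=0$, which contradicts $\Gamma<\tau^2\phi'$. ∎

### B.5 Proof of Proposition 1

**The distribution.** For typical $\theta$, let $\Xi=\mathbf E\ell_\xi-\ell_\theta$, and write $\omega^\circ=(x,q,p)$. Only the data terms contribute to $\Xi$, and they are smooth.

Fix a point with $\|\omega^\circ\|\le2N^5$ and a unit direction with $x$-component $\dot x$. The data terms and their first two directional derivatives depend on $\xi$ only through $U_\xi^\top x$, $U_\xi^\top\dot x$, and the values and first two directional derivatives of the $G_j^\xi$. This dependence is poly-Lipschitz. Each of the latter quantities is a linear combination of scores, with coefficients of total absolute value $O(1)$. By Lemma 2, for $C_2$ large, $\Xi$ and its first two derivatives have norm at most $\mathrm{poly}/\sqrt n\le N^{-3}$ on this region.

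Let $\Upsilon=1-\chi(\|\omega^\circ\|/N^5-1)$. The distribution indexed by $\theta$ is defined as follows.

- With probability $1-N^{-2}$, the data point is an ordinary sample, with loss $\ell_\xi$.
- Otherwise the data point is the table $\theta$, with loss $\ell_\theta-(N^2-1)\Upsilon\,\Xi$.

The correction in the second case and its first two derivatives are $O(1/N)$. The population risk is
$$
r=\ell_\theta+(1-N^{-2})(1-\Upsilon)\,\Xi .
$$

**Item 1.** The gradient of $F$ is $O(B+1/\gamma)$-Lipschitz. Also $\|\nabla F\|^2=O(B(F_++k)+\gamma^{-2})$ and $0\le\phi''\le k^{-1}(1+F^2/k^2)^{-3/2}$. Hence $\phi(F)$ is $O(B+1/\gamma)$-smooth. The squared penalties are $O(1)$-smooth. So is the term containing $P_\xi$, because $\|\nabla^2P_\xi\|=O(1)$ and $\|\nabla P_\xi\|^2=O(k)$.

The remaining term is convex. Its second derivative in a unit direction is at most $\gamma^{-1}\|\dot q-\gamma U_\xi^\top\dot x\|^2$. This is always $O(\gamma\nu^2)$, and its expectation is $O(1/\gamma)$ by Lemma 2. Item 1 follows.

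**Item 2.** The gradient of the first data term is $O(\nu+1/\gamma)=O(\nu)$. The gradient of the second is $O(\sqrt k)$, which is $O(\nu/\eta)$ when $k_0^2\le N$. Since $\sigma$ is bounded, Lemma 2 also shows that the latter gradient has variance at most $\mathrm{poly}/n$, uniformly in $\omega$. This gives both claims.

**Item 3.** When $\|\omega^\circ\|\le N^5$, we have $r=\ell_\theta$. Elsewhere $\ell_\theta\ge\|\omega^\circ\|^2/N^2$, and so $\|\nabla\ell_\theta\|\ge N^3$ by Lemma 6. On that region $|\Xi|=O(N\|\omega^\circ\|)$ and $\|\nabla((1-\Upsilon)\Xi)\|=O(N)$. Thus, everywhere,
$$
\ell_\theta/2\le r\le2\ell_\theta,\qquad\|\nabla r\|^2\ge\|\nabla\ell_\theta\|^2/4\ge\tau^7r/(8k).
$$
The risk is periodic in $s$ and coercive in $\omega^\circ$, so it attains its minimum. By the last inequality, that minimum is zero. Finally, $r(0)=O(T)$.

**Item 4.** Suppose that $r(\omega)\le\eta^3k/2$. Then $F_+$ and $|p-P_\theta|$ are $O(\eta^{3/2}k)$. Since $1/\gamma\le\eta^2k$, the definition of $F$ gives
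$$
\widehat E(x,s)+P_\theta(x,s)\le\eta k/50 .
$$
At any time $s$, at least $k/5$ rounds have weight $\varsigma_jw\ge1/2$. By the bound on $P_\theta$, at most $k/25$ of them have $G^\theta_j(x)\le g_0$. Hence $\sum_jG_j^\theta(x)\ge g_0k/10$.

Let $\tilde y$ be the Euclidean projection of $x$ onto $K$. The bound on $\widehat E$ gives $\|x-\tilde y\|^2\le k/B$. Each $G_j^\theta$ is $O(1)$-Lipschitz in its own block, so the Cauchy–Schwarz inequality yields
$$
\sum_jG_j(\tilde y)\ge g_0k/10-O(k/\sqrt B)\ge g_0k/20.\tag{11}
$$

Now run any algorithm on $N$ ordinary samples and compute $\tilde y$ from its output. Choose one of the two copies at random. Walk down its tree, moving from $v$ to a child $u$ with probability at least $\tilde y_u^2/\tilde y_v^2$, and assigning any remaining probability arbitrarily. This is possible because $\tilde y$ is a flow, and it does not use $\theta$. The walk visits each node $u$ of the chosen copy with probability at least $\tilde y_u^2$. Its expected total score is therefore at least $\frac12\mathbf E\sum_jG_j(\tilde y)$.

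By Lemmas 1 and 3, some typical $\theta$ has $\mathbf E\sum_jG_j(\tilde y)=O(k/\lambda)$. For this $\theta$, event (11) has probability $O(1/\lambda)$. Under the distribution indexed by $\theta$, all $N$ samples are ordinary except with probability at most $1/N$. Hence
$$
r(\widehat\omega)\ge\eta^3k/2\ge\eta k_0/2
$$
with probability at least $0.9$. Taking $C_1$ large enough completes the proof of Proposition 1, and with it Theorem 1. ∎
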